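\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\srg}{SRG}
\DeclareMathOperator{\nyq}{Nyq}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Bounding scaled relative graphs\\ with describing functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled relative graph (SRG) of a stable transfer function is the
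hyperbolic convex hull of its Nyquist diagram. We prove a nonlinear
counterpart for networks made of a stable LTI system and $m$ scalar static
nonlinearities, with slopes normalized to $[-1,1]$. The Nyquist diagram is
drawn with incremental describing functions, at incommensurate frequencies
and about arbitrary operating waveforms. If $m+1$ tones are used and the
describing functions are multiplied by $\pi$, the hull of the diagram
contains the SRG. If the same calculation with $m$ tones has no nonzero
unforced solution, the loop satisfies the multiloop circle criterion and is
incrementally stable. No low-pass hypothesis is made. With one tone fewer,
both statements fail for every factor. With more tones, every factor above
$\pi/2$ suffices, and none below does. For feedforward networks, the gain
predicted by the describing function, the gain allowed by quadratic
constraints and the true incremental gain, maximized over bias signals at
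the nonlinearities, agree up to a constant that depends only on the depth.
\end{abstract}

\section{Introduction}

The Scaled Relative Graph (SRG) \cite{RHY} records the gain and phase of
every increment of an operator as a point in the complex plane. Chaffey,
Forni and Sepulchre \cite{CFS1,CFS2} brought it into system theory, and
showed that the SRG of a stable transfer function is the hyperbolic convex
hull of its Nyquist diagram. For such a system, single sinusoids therefore
reveal the whole SRG. For static nonlinearities, \cite{CFS1} considers two
approximations. The describing function underestimates gain and phase, and
can refute a system property. Quadratic constraints overestimate them, and
can establish one. This raises two questions about interconnected systems:
how far apart can the approximations be, and how many sinusoids are needed
to account for the SRG?

In this paper, we show that the approximations differ by at most a universal
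scaling of the nonlinearities, provided the describing function uses one
additional tone for each nonlinearity. Once scaled, the describing function
gives a rigorous \emph{outer} bound on the SRG, and a sufficient test for
incremental stability. The number of tones is optimal. Neither this number
nor the scaling depends on the order, bandwidth or damping of the linear
part, which is assumed stable.

Describing functions with several inputs, and their incremental versions,
are classical \cite{GV}. The usual justifications of the method estimate the
discarded harmonics, and are effective when the linear part attenuates them
\cite{BF,MB}. Sandberg \cite{San} justified the method under a circle
condition, and our stability theorem runs in the opposite direction. For one
nonlinearity and one tone, the underlying calculation belongs to the theory
of jump resonance \cite{FM}. Within SRG theory, exact characterizations have
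been extended to general linear operators \cite{Pat,NP}, and SRGs on spaces
of periodic signals give rigorous alternatives to the describing function
\cite{KTD,KTDC}. To our knowledge, no earlier result bounds the SRG of a
nonlinear network from outside by its describing function.

The closest work in method is the proof, by Megretski and Treil \cite{MT}
and Shamma \cite{Sha}, that diagonal scaling is exact against structured
perturbations with memory. See also Poolla and Tikku \cite{PT}. We borrow
their idea of moving power between frequencies. Kharitenko and Scherer
\cite{KS} obtain exactness of a multiplier test by allowing vector-valued
nonlinearities. Here, the power must be moved by a scalar static element. The constant $\pi/2$ has the same
Gaussian origin as in the matrix cube theorem of Ben-Tal and Nemirovski
\cite{BN}. Our stability theorem compares the circle criterion with harmonic
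balance. Its distance from the true stability margin is a different question
\cite{Rum}.

Section~\ref{sec:srg} defines the networks, and reduces their quadratic
constraints to finitely many frequencies. Section~\ref{sec:df} shows that a
describing function can turn a given multisine into any other of
sufficiently smaller power. Section~\ref{sec:nyq} combines these facts to
bound the SRG. Section~\ref{sec:analysis} treats feedback stability, the
describing function without linearization, and feedforward networks. It
closes with the examples that prove sharpness.

\section{Scaled relative graphs of networks}\label{sec:srg}

Throughout, $\ip{\cdot}{\cdot}$ is the real part of the inner product. For
vectors $u,y$ in a Hilbert space, not both zero, put
\[
 z(u,y)=\frac{\norm y}{\norm u}
 \exp\Big(j\arccos\frac{\ip uy}{\norm u\norm y}\Big),
\]
with $z=0$ if $y=0$ and $z=\infty$ if $u=0$. The Beltrami--Klein map $\beta$
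identifies the extended closed upper half plane with the closed unit disc,
and
\begin{equation}\label{eq:klein}
 \beta(z(u,y))=
 \frac{\norm y^2-\norm u^2-2j\ip uy}{\norm u^2+\norm y^2}.
\end{equation}
We write $\hull S$ for the closed hyperbolic convex hull of $S$, that is,
the preimage under $\beta$ of the closed convex hull of $\beta(S)$. Each
half disc $\{|z|\le\gamma\}$ is its own hull.

\subsection{Networks}

A \emph{network} $\Sigma$ with $m$ nonlinearities is given by
\begin{equation}\label{eq:net}
\begin{gathered}
 v=Mw+Gu+r,\qquad y=Hw+G_0u,\\
 w_i(t)=\phi_i(v_i(t)),\qquad i=1,\dots,m.
\end{gathered}
\end{equation}
Signals are real and belong to $L_2+L_\infty$ on the time axis $\R$. The
input $u$ and output $y$ have the same dimension, and $r$ is a \emph{bias}.
We make two standing assumptions.
\begin{itemize}
\item[(A1)] $M,G,H,G_0$ are convolutions with finite real matrix measures on
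$[0,\infty)$.
\item[(A2)] Each $\phi_i:\R\to\R$ is Lipschitz, $\phi_i(0)=0$, and $\phi_i'$
has essential infimum $-1$ and essential supremum $1$.
\end{itemize}
Assumption (A1) allows stable proper transfer functions and delays. It makes
the frequency responses bounded and continuous. Any Lipschitz nonlinearity
which is not affine is brought to the form (A2) by the usual loop
transformation, and (A1) then refers to the transformed linear part. Our
running example is the centred saturation
\[
 \psi(x)=2\sat(x)-x,
\]
where $\sat(x)=\max(-1,\min(1,x))$.

We define $\srg(\Sigma)$ as the set of points $z(\Delta u,\Delta y)$ given
by pairs of solutions of \eqref{eq:net} which have the same bias and differ
by signals in $L_2$. Any outer bound on this set also applies when the bias
is fixed, for example at zero.

The loop is \emph{incrementally stable} if $v\mapsto v-M\phi(v)$ is a
bijection of $L_2$ with a Lipschitz inverse. It satisfies the
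\emph{(multiloop) circle criterion} if
\begin{equation}\label{eq:circle}
 \sup_{\omega\in\R}\norm{DM(j\omega)D^{-1}}<1
\end{equation}
for some positive diagonal $D$. In that case $M\phi$ is a contraction in the
norm $\norm{Dv}$, so the loop is incrementally stable.

\subsection{Quadratic constraints}

Analysis by quadratic constraints retains only the frequency responses and
the inequalities $\norm{\Delta w_i}\le\norm{\Delta v_i}$. The following
definition collects the gains and phases consistent with this information.

\begin{definition}
A \emph{spectrum} is a measure space with a real measurable function
$\omega$ and square-integrable complex vector functions $U,W$. It determines
\begin{equation}\label{eq:spec}
\begin{aligned}
 V&=M(j\omega)W+G(j\omega)U,\\
 Y&=H(j\omega)W+G_0(j\omega)U.
\end{aligned}
\end{equation}
It is \emph{balanced} if $\norm{W_i}\le\norm{V_i}$ for every $i$. The set
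$Q(\Sigma)$ consists of the points $z(U,Y)$ of balanced spectra. A
\emph{$k$-point spectrum} has the counting measure on $k$ points, so that
$V_i,W_i\in\C^k$.
\end{definition}

Parseval's theorem gives $\srg(\Sigma)\subseteq Q(\Sigma)$. In a finite
spectrum, weights can be absorbed into $U$ and $W$, and points of zero
amplitude can be added freely.

\begin{proposition}\label{prop:few}
(a) $Q(\Sigma)$ lies in the hull of the points $z(U,Y)$ of balanced
$(m+1)$-point spectra.

(b) If the circle criterion fails, then for every $\eta>0$ there is an
$m$-point spectrum with $U=0$, $W\ne0$ and
$\norm{W_i}\le(1+\eta)\norm{V_i}$ for all $i$.
\end{proposition}

\begin{proof}
(a) Take a balanced spectrum with $\norm U^2+\norm Y^2=1$. The integral of a
function with values in $\R^n$ is a finite nonnegative combination of its
values \cite{Ric}. Apply this to the function with components $|U|^2$,
$|Y|^2$, $\re U^*Y$ and $|V_i|^2-|W_i|^2$. We obtain a balanced spectrum
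with finitely many points and the same $z(U,Y)$.

Give its points weights $t_l\ge0$. The normalization and the $m$ balance
inequalities define a pointed polyhedron of weights, which contains
$(1,\dots,1)$. On this polyhedron, \eqref{eq:klein} is linear in $t$ and
bounded, so it is constant along recession directions. Its range is
therefore the convex hull of its values at the vertices. There are $m+1$
constraints besides $t\ge0$, so a vertex has at most $m+1$ nonzero weights.

(b) Let $K\subset\R^m$ be the closed convex hull of the vectors
\[
 \big(|(M(j\omega)x)_i|^2-|x_i|^2\big)_{i},
 \qquad \omega\in\R,\ x\in\C^m,\ |x|=1.
\]
This set is compact. If it misses the nonnegative orthant, separation gives
$d\ge0$ with $\max_{q\in K}\ip dq<0$. A small perturbation makes all $d_i$
positive, and then $D=\operatorname{diag}(\sqrt{d_i})$ satisfies
\eqref{eq:circle}. Hence $K$ meets the orthant.

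There is thus a sequence of finite spectra with $U=0$, $\norm W=1$ and
$\norm{V_i}^2\ge\norm{W_i}^2-o(1)$. Pass to a subsequence on which each
$\norm{W_i}$ converges, and let $I\neq\emptyset$ index the positive limits.
Setting $W_i=0$ for $i\notin I$ changes $V$ by $o(1)$. Far enough along the
sequence, the vector
\[
 \big((1+\eta)^2\norm{V_i}^2-\norm{W_i}^2\big)_{i\in I}
\]
has positive entries. By Carath\'eodory's theorem for cones, at most $|I|$
of the points, reweighted, give the same vector. As this vector is nonzero,
$W\ne0$.
\end{proof}

\section{Describing functions of static nonlinearities}\label{sec:df}

A balanced spectrum may redistribute power among its frequencies in any
way. This section shows that describing functions can do the same, with a
loss that does not grow with the number of frequencies.

\subsection{Multisines}

Let $\E$ denote the mean over $\theta\in\T^k=(\R/2\pi\mathbb Z)^k$. We
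identify $V\in\C^k$ with the \emph{multisine}
\[
 V(\theta)=\sqrt2\re\zeta_V(\theta),\qquad
 \zeta_V(\theta)=\sum_{l=1}^kV_le^{j\theta_l},
\]
so that $\ip VP=\E[VP]$. If the frequencies $\omega_l$ are rationally
independent, time averages of continuous functions along $\theta=\omega t$
equal their means. Let $\Pi$ be the orthogonal projection of $L_2(\T^k)$
onto the multisines.

\begin{definition}
The \emph{$k$-tone describing function} of $\phi$ is the map
$V\mapsto\Pi\phi(V)$. An \emph{operating waveform} is a bounded measurable
$x:\T^k\to\R$ such that $\phi'(x(\theta))$ exists almost everywhere. The
\emph{incremental describing function} about $x$ is the real linear map
$V\mapsto\Pi(\phi'(x)V)$.
\end{definition}

We use two sharp Khintchine inequalities:
\begin{equation}\label{eq:khin}
 \E|\zeta_V|\ge\frac{\sqrt\pi}{2}\norm V,\qquad
 \exp\E\log|\zeta_V|\ge\frac{\norm V}{\sqrt2}.
\end{equation}
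The first is due to Sawa \cite{Saw}. For the second, K\"onig \cite{Kon}
proves that, for $0<p<1$ and $\norm V=1$, the quantity
$(\E|\zeta_V|^p)^{1/p}$ is at least the smaller of $\Gamma(1+p/2)^{1/p}$ and
its value at $V=(1,1)/\sqrt2$. As $p\to0$, these two numbers tend to
$0.749\ldots$ and $1/\sqrt2$.

For $V\in\C^k$, let $V^\ell\in\C^{k\ell}$ be obtained by replacing each
entry $V_l$ by a cluster of $\ell$ entries equal to $V_l/\sqrt\ell$. This
preserves inner products. We call the pair $(\kappa,\ell)$
\emph{admissible} if, for all $k$ and all nonzero $V,P\in\C^k$,
\begin{equation}\label{eq:adm}
 \norm V\norm P<\kappa\,\E|V^\ell P^\ell|.
\end{equation}

\begin{lemma}\label{lem:adm}
The pair $(\pi,1)$ is admissible. For each $\kappa>\pi/2$, there is an
$\ell$ such that $(\kappa,\ell)$ is admissible.
\end{lemma}

\begin{proof}
Let $\tau$ be a uniform angle. Zero is a median of $\cos(2\tau+a)$, so for
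every $a$,
\begin{equation}\label{eq:cos}
\begin{aligned}
 \E|\cos\tau\cos(\tau+a)|&=\tfrac12\E|\cos a+\cos(2\tau+a)|\\
 &\ge1/\pi.
\end{aligned}
\end{equation}
Take $\norm V=\norm P=1$. Adding $\tau$ to every $\theta_l$ and using
\eqref{eq:cos} gives $\E|VP|\ge(2/\pi)\E|\zeta_V\zeta_P|$. By Jensen's
inequality and \eqref{eq:khin},
\[
 \E|\zeta_V\zeta_P|\ge
 \exp\big(\E\log|\zeta_V|+\E\log|\zeta_P|\big)\ge\tfrac12.
\]
Jensen's inequality is strict unless the polynomial $\zeta_V\zeta_P$ has
constant modulus on the torus. In that case it is a monomial, so both
factors are monomials and the mean is $1$. Hence $\E|VP|>1/\pi$.

Suppose the second claim fails. Then for each $\ell$ there are unit vectors
$V,P$, of some dimension, with $\E|V^\ell P^\ell|\le1/\kappa$. The pair
$(V^\ell(\theta),P^\ell(\theta))$ has unit variances, and is a sum of
independent centred vectors of length at most $2/\sqrt\ell$. Along a
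subsequence its covariance converges. By the Lindeberg--Feller theorem, it
then converges in law to a Gaussian pair $(\xi_1,\xi_2)$ with unit
variances. A unit multisine has fourth moment at most $3$, so the products
are uniformly integrable and $\E|\xi_1\xi_2|\le1/\kappa<2/\pi$. However,
$(\xi_1,\xi_2)$ has the law of $R(\cos\tau,\cos(\tau+a))$, with $R$
independent of $\tau$ and $\E R^2=2$. This contradicts \eqref{eq:cos}.
\end{proof}

\subsection{The incremental describing function}

\begin{lemma}\label{lem:bang}
Let $\phi$ satisfy (A2), and let $\delta:\T^k\to\R$ be measurable with
$\norm\delta_\infty<1$. There is a two-valued operating waveform $x$ with
$\Pi(\phi'(x)V)=\Pi(\delta V)$ for all $V\in\C^k$.
\end{lemma}

\begin{proof}
Choose points $a,b$ of differentiability with $\phi'(a)<\delta<\phi'(b)$
almost everywhere, and write $\delta=(1-f)\phi'(a)+f\phi'(b)$ with
$0\le f\le1$. The map $V\mapsto\Pi(fV)$ depends on finitely many integrals
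of $f$. By Lyapunov's convexity theorem, the indicator of some set has the
same integrals. Put $x=b$ on that set and $x=a$ elsewhere.
\end{proof}

\begin{proposition}\label{prop:mix}
Let $(\kappa,\ell)$ be admissible and $k\ge1$. There is an $\eta>0$ with the
following property. Suppose $\phi$ satisfies (A2), $V,W\in\C^k$ and
$\norm W\le(1+\eta)\norm V$. Then for every $V'\in\C^{k\ell}$ close enough
to $V^\ell$, there is an operating waveform $x$ with
\[
 W^\ell=\kappa\,\Pi(\phi'(x)V').
\]
\end{proposition}

\begin{proof}
For fixed $k$, compactness allows a factor $1+\eta$ to be inserted on the
left of \eqref{eq:adm}. If $W=0$, apply Lemma~\ref{lem:bang} to $\delta=0$.
Otherwise $V\ne0$, and we claim that
\begin{equation}\label{eq:support}
 \ip{W^\ell}{P}<\kappa\,\E|V^\ell P|,\qquad 0\ne P\in\C^{k\ell}.
\end{equation}
Average $P$ over permutations within clusters, to obtain a vector
$P_0^\ell$. This preserves the left side. It does not increase the right
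side, which is convex in $P$ and invariant under these permutations. If
$P_0\ne0$, the claim follows from the choice of $\eta$. If $P_0=0$, the left
side of \eqref{eq:support} vanishes, and its right side is positive by
Lemma~\ref{lem:adm}.

By compactness of the unit sphere, there is a positive $\kappa'<\kappa$ such
that $\ip{W^\ell}{P}\le\kappa'\E|V'P|$ for all $P$, whenever $V'$ is close
to $V^\ell$. Now $P\mapsto\E|V'P|$ is the support function of the compact
convex set $\{\Pi(\delta V'):\norm\delta_\infty\le1\}$. Hence
$W^\ell=\kappa\Pi(\delta V')$ for some $\delta$ with
$\norm\delta_\infty\le\kappa'/\kappa<1$, and Lemma~\ref{lem:bang} applies.
\end{proof}

\subsection{The describing function of a saturation}

Proposition~\ref{prop:mix} uses the freedom to choose an arbitrary operating
waveform. For a saturation, at the cost of a larger constant, the operating
waveform can be a multisine in the same $k$ tones, and no linearization is
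needed. Put
\[
 \chi(x)=128\sat(x)-8x.
\]
We have not optimized these coefficients.

\begin{proposition}\label{prop:sat}
Let $V,W\in\C^k$ and $\norm W\le1.01\norm V$. For every sufficiently small
$\varepsilon>0$, there is an $A\in\C^k$ with
\[
 \Pi\chi(A+\varepsilon V)-\Pi\chi(A)=\varepsilon W.
\]
\end{proposition}

\begin{proof}
The case $V=0$ is trivial, so by scaling take $\norm V=1$. Put
$h(A)=\E[\sat(A)V]$ and, for $s\ge0$,
\[
 b(s)=\E\big[\sat(\sqrt2\,s\cos\tau)\,\sqrt2\cos\tau\big].
\]
Then $b$ is nondecreasing, $b(s)/s$ is nonincreasing, and
$0\le b\le2\sqrt2/\pi$. For $A\neq0$, adding $\tau$ to every $\theta_l$
gives
\[
 h(A)=\re\E\big[b(|\zeta_A|)\,\zeta_A\bar\zeta_V/|\zeta_A|\big].
\]
Let $s_0=\norm A^2/\E|\zeta_A|\ge\norm A$ and $c=b(s_0)/s_0$. The two
monotonicity properties give $|b(s)-cs|\le b(s_0)|1-s/s_0|$. By
\eqref{eq:khin},
\[
 \E\Big(1-\frac{|\zeta_A|}{s_0}\Big)^2
 =1-\frac{(\E|\zeta_A|)^2}{\norm A^2}\le1-\frac\pi4.
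\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:h}
 h(A)-c\ip AV\le\frac{2\sqrt2}{\pi}\sqrt{1-\frac\pi4}<0.4171.
\end{equation}

On the half ball $B=\{\norm A\le14.5,\ \ip AV\ge0\}$, consider
\[
 f(A)=128h(A)-8\ip AV-\ip AW.
\]
On the flat part of the boundary, $\ip AV=0$. On the spherical part,
$c\le2\sqrt2/(14.5\pi)<1/16$. Thus \eqref{eq:h}, together with $f(0)=0$,
gives $f\le53.39+14.65=68.04$ on the whole boundary. On the other hand,
$s\sat(2s)\ge|s|-1/8$, and
$\E|V|=(2\sqrt2/\pi)\E|\zeta_V|\ge\sqrt{2/\pi}$. Therefore
\[
 f(2V)\ge128\big(\sqrt{2/\pi}-\tfrac18\big)-16-2.02>68.1.
\]

Let $X$ be a primitive of $\chi$, and put $\Phi(A)=\E X(A)$, so that
$\nabla\Phi(A)=\Pi\chi(A)$. As $\varepsilon\to0$, the functions
\[
 \varepsilon^{-1}\big(\Phi(A+\varepsilon V)-\Phi(A)\big)-\ip AW
\]
converge uniformly to $f$. For small $\varepsilon$, they attain their
maximum over $B$ at an interior point. The vanishing of the gradient there
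is the required equation.
\end{proof}

\section{Scaled relative graphs and the Nyquist diagram}\label{sec:nyq}

We now replace each nonlinearity in a network by its incremental describing
function, and plot the resulting gains and phases.

\begin{definition}
A \emph{$k$-tone solution with margin $\kappa$} is a $k$-point spectrum with
rationally independent frequencies such that
\[
 W_i=\kappa\,\Pi(\phi_i'(x_i)V_i),\qquad i=1,\dots,m,
\]
for some operating waveforms $x_i$. The \emph{Nyquist diagram}
$\nyq_k^\kappa(\Sigma)$ is the set of points $z(U,Y)$ of these solutions.
\end{definition}

\begin{theorem}\label{thm:nyq}
Let $\Sigma$ satisfy (A1) and (A2), and let $(\kappa,\ell)$ be admissible.
For every $k$,
\[
 \srg(\Sigma)\cup\nyq_k^1(\Sigma)\subseteq Q(\Sigma)
 \subseteq\hull\nyq_{\ell(m+1)}^\kappa(\Sigma).
\]
In particular,
\[
 \srg(\Sigma)\subseteq\hull\nyq_{m+1}^\pi(\Sigma).
\]
\end{theorem}

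\begin{proof}
A solution with margin $1$ is balanced, because $|\phi_i'|\le1$ and $\Pi$ is
an orthogonal projection. With Parseval's theorem, this gives the first
inclusion.

For the second, Proposition~\ref{prop:few}(a) allows us to consider only a
balanced $(m+1)$-point spectrum. Split each point into a cluster of $\ell$
points, which leaves $z(U,Y)$ unchanged. Keep $U^\ell$ and $W^\ell$ fixed,
and move the frequencies slightly so that they become rationally
independent. By continuity of the frequency responses, the vectors $V',Y'$
given by \eqref{eq:spec} are as close as we wish to $V^\ell,Y^\ell$.
Proposition~\ref{prop:mix}, applied in each channel, shows that the new
spectrum is a solution with margin $\kappa$. Hence $z(U,Y)$ is a limit of
points of the diagram.
\end{proof}

For a scalar transfer function, $m=0$ and the diagram is the ordinary
Nyquist curve at nonzero frequencies, folded into the upper half plane.
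Theorem~\ref{thm:nyq} then reduces to the outer bound in
\cite[Thm.~1]{CFS1}.

\section{System analysis with describing functions}\label{sec:analysis}

\subsection{Feedback stability}

We say that the loop \emph{passes the $k$-tone test with margin $\kappa$} if
every $k$-tone solution with margin $\kappa$ and $U=0$ has $W=0$. In other
words, the linearized harmonic balance equations are never singular.

\begin{theorem}\label{thm:stab}
Assume (A1), (A2) and $m\ge1$. If the circle criterion holds, the loop
passes the $k$-tone test with margin $1$ for every $k$. Conversely, suppose
the loop passes the $m$-tone test with margin $\pi$, or the $\ell m$-tone
test with margin $\kappa$ for an admissible pair $(\kappa,\ell)$. Then the
circle criterion holds, and the loop is incrementally stable.
\end{theorem}

\begin{proof}
Under \eqref{eq:circle}, a solution with margin $1$, $U=0$ and $W\ne0$ would
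satisfy $\norm{DV}<\norm{DW}\le\norm{DV}$, which is impossible.

If the circle criterion fails, take $\eta$ from Proposition~\ref{prop:mix}
with $k=m$, and a spectrum from Proposition~\ref{prop:few}(b). Split its
points and move its frequencies as in the proof of Theorem~\ref{thm:nyq}.
The result is an $\ell m$-tone solution with margin $\kappa$, $U=0$ and
$W\ne0$.
\end{proof}

Both theorems have versions for the ordinary describing function. Replace
every $\phi_i$ by $\chi$, and force the network by a multisine $R$. At $k$
rationally independent frequencies, the harmonic balance equations are
\begin{equation}\label{eq:hb}
\begin{gathered}
 V=M(j\omega)W+G(j\omega)U+R,\\
 Y=H(j\omega)W+G_0(j\omega)U,\qquad W_i=\Pi\chi(V_i).
\end{gathered}
\end{equation}
Let $S_k$ be their SRG, that is, the set of points $z(\Delta U,\Delta Y)$
given by pairs of solutions with the same frequencies and the same $R$.

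\begin{theorem}\label{thm:hb}
Assume (A1) and (A2). Then $\srg(\Sigma)\subseteq\hull S_{m+1}$. Moreover,
suppose that \eqref{eq:hb}, with $k=m$ and $U=0$, has at most one solution
for every choice of frequencies and every $R$. Then the loop of $\Sigma$
satisfies the circle criterion and is incrementally stable.
\end{theorem}

\begin{proof}
Take a spectrum from either part of Proposition~\ref{prop:few}, with
$\eta<0.01$ in part (b). Move its frequencies slightly, so that they are
rationally independent and $\norm{W_i}\le1.01\norm{V_i}$.
Proposition~\ref{prop:sat} gives a vector $A_i$ for each channel, with a
common $\varepsilon$. Choose $R$ so that $(A_i)$ solves \eqref{eq:hb} with
zero input. Then $(A_i+\varepsilon V_i)$ solves it with the same $R$ and
input $\varepsilon U$, and the outputs differ by $\varepsilon Y$. In case
(a), this proves the inclusion. In case (b), it gives two distinct solutions
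with zero input.
\end{proof}

Thus the absence of predicted jump resonance, for this fixed test
nonlinearity, certifies stability. For one saturation, a direct calculation
gives a much better constant. Let $N(a)$ be the one-tone gain of $\psi$ at
peak amplitude $a$. At $a=\sqrt2$ we have
$\psi'(a\cos\tau)=-\sgn\cos2\tau$, so $N=2/\pi$ and $(aN)'=-2/\pi$. The
squared forcing amplitude $a^2|1-\kappa M(j\omega)N(a)|^2$ has derivative
\[
 2a\big(1-(2\kappa|M(j\omega)|/\pi)^2\big)
\]
at this point. A negative derivative forces two amplitudes to share a
forcing. Uniqueness of harmonic balance for $\kappa\psi$ therefore implies
$\norm M_\infty\le\pi/(2\kappa)$, and any $\kappa>\pi/2$ certifies the loop.

\subsection{Feedforward networks}

The results so far bound the SRG from outside. Without feedback, there is
also a bound in the other direction. A network is \emph{feedforward of depth
$L$} if its channels have levels $n(i)\in\{1,\dots,L\}$ such that
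$M_{ii'}=0$ unless $n(i)>n(i')$. Let $\gamma$, $\gamma_k$ and $\gamma_Q$ be
the suprema of $|z|$ over $\srg(\Sigma)$, $\nyq_k^1(\Sigma)$ and
$Q(\Sigma)$. All three are finite, by induction on the level. Note that
$\gamma$ is the incremental gain maximized over the bias.

Given $\omega\in\R^k$, an LTI block with impulse response $\mu$ acts on
$L_2(\T^k)$ by $f\mapsto\int f(\theta-s\omega)\,d\mu(s)$. This multiplies
the Fourier coefficient with index $\alpha\in\mathbb Z^k$ by the frequency
response at $\alpha\cdot\omega$. The next lemma is a standard transference
argument.

\begin{lemma}\label{lem:transfer}
In a feedforward network, let the LTI blocks act in this way, and replace
each $\phi_i$ by multiplication by a measurable
$\delta_i:\T^k\to[-1,1]$. With zero bias, the resulting operator on
$L_2(\T^k)$ has norm at most $\gamma$.
\end{lemma}

\begin{proof}
We first work on the real line. Let each $x_i(t)$ take two values at which
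$\phi_i$ is differentiable. The bias $r=x-M\phi(x)$ gives $v=x$ when $u=0$.
Differentiate in a direction $u\in L_2$, level by level, using dominated
convergence. The linear network with gains $\phi_i'(x_i(t))$ then has norm
at most $\gamma$. This operator is affine in each gain, and a measurable
function with values in an interval is an average of functions with values
at its endpoints. Letting the two slopes tend to $\pm1$, the bound extends
to all gains with values in $[-1,1]$.

Apply it to the gains $\delta_i(\theta+\omega t)$. Given $f,p\in L_2(\T^k)$,
use the input $1_{[0,T]}(t)f(\theta+\omega t)$, pair the output with
$1_{[0,T]}(t)p(\theta+\omega t)$, average over $\theta$ and divide by $T$.
The result is at most $\gamma\norm f\norm p$. Expand it as a sum over paths
of integrals against the impulse responses. It differs from the pairing on
the torus only by a factor $(1-s/T)_+$ in each integrand, where $s$ is the
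total delay. Now let $T\to\infty$.
\end{proof}

\begin{theorem}\label{thm:ff}
For a feedforward network of depth $L$ satisfying (A1) and (A2),
\[
 \gamma_{m+1}\le\gamma_Q\le\pi^L\gamma_{m+1},\qquad
 \gamma\le\gamma_Q\le\tfrac52\,6^L\gamma.
\]
If $L=1$, then $\gamma_k\le\gamma\le\gamma_Q\le(\pi/2)\gamma$ for every $k$.
\end{theorem}

For $L=1$ and constant matrices, the last inequality is an instance of the
matrix cube theorem \cite{BN}. For larger depth, we suppress higher
harmonics by averaging, an idea familiar from proofs of Grothendieck-type
inequalities \cite{Ble}.

\begin{proof}
The lower bounds on $\gamma_Q$ follow from Theorem~\ref{thm:nyq}. Given
rationally independent $\omega\in\R^k$, let $F(\delta)$ be the map
$U\mapsto Y$ defined by \eqref{eq:spec} and $W_i=\Pi(\delta_iV_i)$. By
Lemma~\ref{lem:bang} and continuity, $\gamma_k$ is the supremum of
$\norm{F(\delta)}$ over $\omega$ and $|\delta_i|\le1$.

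The map $F$ is affine in the gains of each level. For $\kappa\ge1$, an
affine function $a$ satisfies
$\norm{a(\kappa)}\le\kappa\max\norm{a(\pm1)}$. A margin $\kappa$ therefore
increases $\gamma_k$ by at most the factor $\kappa^L$.
Theorem~\ref{thm:nyq} and Lemma~\ref{lem:adm} give
\begin{equation}\label{eq:gq}
 \gamma_Q\le\pi^L\gamma_{m+1},\qquad
 \gamma_Q\le(\pi/2)^L\sup_k\gamma_k.
\end{equation}
If $L=1$, then $F(\delta)$ is the compression to multisines of the operator
in Lemma~\ref{lem:transfer}. Hence $\gamma_k\le\gamma$, which proves the
last claim. For general $L$, we show that
\begin{equation}\label{eq:interp}
 \gamma_k^2\le(1+\sqrt2)^{L+1}\gamma\,\gamma_Q.
\end{equation}
With \eqref{eq:gq} this completes the proof, since $(1+\sqrt2)\pi^2/4<6$ and
$1+\sqrt2<5/2$.

Fix $\omega$, $\delta$ and unit multisines $U,P$. Replacing $\delta(\theta)$
by its average with $\delta(\theta+(\pi,\dots,\pi))$ does not change
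$F(\delta)$. After this replacement, the network of Lemma~\ref{lem:transfer}
preserves the subspace of complex $L_2(\T^k)$ spanned by the Fourier modes
with $|\alpha|=\sum_l|\alpha_l|$ odd. For complex $|\rho|\le1$, let $T_\rho$
and $S_\rho$ be the multipliers $\rho^{|\alpha|}$ and $\rho^{|\alpha|-1}$ on
this subspace. Then $T_\rho=\rho S_\rho$ and $S_0=\Pi$.

Give the input level $0$ and the output level $L+1$. Insert $T_\rho^{n'-n}$
in every LTI connection from level $n$ to level $n'$, and let $Y_\rho$ be
the response to $U$. Every path contains $L+1$ factors $T_\rho$. Thus
\[
 \E[P^{\top}Y_\rho]=\rho^{L+1}g(\rho),\qquad g(0)=\ip{F(\delta)U}{P},
\]
where $g$ is analytic in the unit disc and continuous on its closure. We
bound $g$ in two ways.

If $|\rho|=1$, then $T_\rho$ is unitary and commutes with the LTI blocks.
Apply $T_\rho^{-n}$ to the signals at level $n$. The Fourier coefficients of
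the new signals satisfy \eqref{eq:spec} at the frequencies
$\alpha\cdot\omega$, and form a balanced spectrum. Hence $|g|\le\gamma_Q$ on
the circle, and so on the disc.

If $-1<\rho<1$, then $T_\rho$ is the expectation of a random translation of
the torus, whose density is a product of Poisson kernels. Use an independent
translation for each of the $L+1$ gaps between levels. Every path crosses
each gap once, so $Y_\rho$ is the expected output of the network with these
translations inserted. Translations commute with the LTI blocks, so that
network is the original one with its gains and output translated.
Lemma~\ref{lem:transfer} gives $|\rho|^{L+1}|g(\rho)|\le\gamma$.

Finally, $J(\rho)=2\rho/(1+\rho^2)$ maps the disc conformally onto the plane
with the real rays $|s|\ge1$ removed. The map
$q(\sigma)=J^{-1}(J(\sigma)/\sqrt2)$ takes the disc into itself and fixes
$0$. As $J(e^{jt})=1/\cos t$, its boundary values on the half of the circle
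where $|\cos t|>1/\sqrt2$ are real, with modulus in $[\sqrt2-1,1)$. There
$|g\circ q|\le(1+\sqrt2)^{L+1}\gamma$, and elsewhere
$|g\circ q|\le\gamma_Q$. Subharmonicity of $\log|g\circ q|$ gives
\eqref{eq:interp}.
\end{proof}

Replacing $G_0$ by $G_0-cI$ gives the same comparisons for the smallest disc
about any real point $c$ which contains the SRG.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
There are networks satisfying (A1), with every $\phi_i=\psi$, which have the
following properties.
\begin{enumerate}
\item[(a)] Given $m\ge1$ and $\kappa>0$, $\srg(\Sigma)$ is not contained in
$\hull\nyq_m^\kappa(\Sigma)$.
\item[(b)] Given $m\ge2$ and $\kappa>0$, the loop passes the $(m-1)$-tone
test with margin $\kappa$, but is not incrementally stable.
\item[(c)] Given $m\ge1$ and $0<\kappa<\pi/2$, the loop passes the $k$-tone
test with margin $\kappa$ for all $k$, and $\bigcup_k\nyq_k^\kappa(\Sigma)$
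is bounded. However, the loop is not incrementally stable, and
$\srg(\Sigma)$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
We first give a criterion for instability. Suppose $v,w$ are nonzero
periodic signals with $v=Mw$ and $|w_i(t)|\le|v_i(t)|\le1$. Let $v_T,w_T$ be
their truncations to $[0,T]$. Put
\[
 x_i^\pm=1+\tfrac12(\pm v_i-w_i\sgn v_i)
\]
on $[0,T]$, and $x_i^\pm=0$ elsewhere. Since $\psi(x)=1-|x-1|$ for $x\ge-1$,
we have $x^+-x^-=v_T$ and $\psi(x^+)-\psi(x^-)=w_T$. The norms of $v_T$ and
$w_T$ grow like $\sqrt T$. If $\mu$ is the impulse response of $M$, then
\begin{equation}\label{eq:edge}
 \norm{v_T-Mw_T}\le\norm w_\infty\int\sqrt{2\min(s,T)}\,d|\mu|(s),
\end{equation}
which is $o(\sqrt T)$. So $I-M\psi$ has no Lipschitz inverse.

(a), (b) We use the band-pass filters
\[
 B_i(s)=C_i(s)\frac{\varepsilon s}{s^2+\varepsilon s+i^2},
\]
where the $C_i$ are stable, proper, real rational and independent of
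$\varepsilon$. For (a), form the cascade $v_1=B_1u$, $v_{i'}=B_{i'}w_i$,
$y=v_{m+1}$, with $i'=i+1$ and $C_1=1$. For (b), form the cycle
$v_{i'}=B_{i'}w_i$, where $i'$ is the cyclic successor of $i$ in
$\{1,\dots,m\}$. In both cases, choose $C_{i'}$ to equal $2$ at frequency
$i'$ and $0$ at frequency $2i+i'$. A real cubic divided by $(s+1)^3$ can
meet these conditions. The signals
\begin{align*}
 v_i(t)&=\cos(it),\\
 w_i(t)&=\cos((i+i')t)\,v_i(t)\\
 &=\tfrac12\cos(i't)+\tfrac12\cos((2i+i')t)
\end{align*}
satisfy the linear equations for every $\varepsilon>0$, with $u=\cos t$ in
the cascade. Hence the cycle is not incrementally stable. By
Lemma~\ref{lem:transfer} with $k=1$, the cascade has $\gamma\ge1$.

The $B_i$ are bounded uniformly in $\varepsilon$. As $\varepsilon\to0$, they
tend uniformly to zero outside the disjoint bands $||\omega|-i|<1/2$. In
both cases there are fewer tones than filters, so some filter is small at
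every tone. Since $\norm{W_i}\le\kappa\norm{V_i}$, the gain along the
cascade, or around the cycle, tends to zero uniformly over all frequencies
and operating waveforms. This proves (a) and (b).

(c) Disconnected channels can be added, so take $m=1$. Let $G=H=1$, $G_0=0$
and
\[
 M(s)=\frac1{\Lambda_n}\sum_{p=0}^{n-1}\frac{(-1)^pe^{-(2p+1)s}}{2p+1},
 \quad \Lambda_n=\sum_{p=0}^{n-1}\frac1{2p+1}.
\]
The square wave $w(t)=\sgn\sin(\pi t/2)$ satisfies $(Mw)(t)=w(t-1)$. By the
criterion above, the loop is not incrementally stable. The signals $x^\pm$
also solve \eqref{eq:net} with a common bias, $\Delta u=v_T-Mw_T$ and
$\Delta y=w_T$. By \eqref{eq:edge}, the SRG is unbounded.

We have $|M(j\omega)|\le1$. The function $\Lambda_n\re M(j\omega)$ is a
partial Fourier sum of a square wave, and so is bounded uniformly in $n$ and
$\omega$. As $\Lambda_n\to\infty$, we may choose $n$ so that
$|\re M(j\omega)|\le\varepsilon$, where
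$2\kappa/\pi+\varepsilon^2\kappa^2<1$.

Take any $k$-tone solution with margin $\kappa$. Choose signs $\sigma_l$
with $\sigma_l\im M(j\omega_l)\ge0$, and put $P_l=-j\sigma_lV_l$. Shift each
$\theta_l$ to make $V_l$ real, and then replace $\theta_l$ by
$\sigma_l\theta_l$. This turns $V(\theta)P(\theta)$ into $\im\zeta_V^2$, so
rotation invariance gives $\E|VP|=(2/\pi)\norm V^2$. Writing
$M_l=M(j\omega_l)$, and using $|\im M_l|\ge|M_l|^2-\varepsilon^2$, we obtain
\begin{align*}
 \frac{2\kappa}{\pi}\norm V^2\ge\ip WP
 &\ge\sum_l|\im M_l||W_l|^2-\norm W\norm U\\
 &\ge\norm{V-U}^2-\varepsilon^2\norm W^2-\norm W\norm U.
\end{align*}
Since $\norm W\le\kappa\norm V$, it follows that
\[
 (1-2\kappa/\pi-\varepsilon^2\kappa^2)\norm V\le(2+\kappa)\norm U.
\]
This bounds $Y=W$ by a multiple of $\norm U$, independently of $k$, and
proves both remaining claims.
\end{proof}

The proofs of (a) and (b) use only the gain bound on each describing
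function. They therefore also cover harmonically related tones, and show
that the numbers of tones in Theorem~\ref{thm:hb} are optimal. Part (c) uses
the rational independence of the frequencies.

\section{Conclusions}

For networks with a stable linear part and scalar nonlinearities with slopes
in $[-1,1]$, the two approximations considered in \cite{CFS1} bound one
another after a universal scaling. With one additional tone for each
nonlinearity, the incremental describing function gives an outer bound on
the SRG. With one tone for each nonlinearity, it gives a stability test
equivalent to the circle criterion within a factor of $\pi$. The test is not
proposed as a cheaper computation than the circle criterion. Its role is to
identify when harmonic balance can be trusted without an estimate of the
neglected harmonics.

Several questions remain. The best margin for the minimal number of tones
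lies between $\pi/2$ and $\pi$, and we have not determined it. The
coefficients of $\chi$ are probably far from optimal. Finally, the lower
bounds on the true gain in Theorem~\ref{thm:ff} require a feedforward
network and a free bias, and we make no such claim for feedback networks.

\begin{thebibliography}{99}
\bibitem{RHY} E. K. Ryu, R. Hannah and W. Yin, ``Scaled relative graphs:
nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.},
vol. 194, 2022.
\bibitem{CFS1} T. Chaffey, F. Forni and R. Sepulchre, ``Scaled relative
graphs for system analysis,'' arXiv:2103.13971, 2021.
\bibitem{CFS2} T. Chaffey, F. Forni and R. Sepulchre, ``Graphical nonlinear
system analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{GV} A. Gelb and W. E. Vander Velde, \emph{Multiple-Input Describing
Functions and Nonlinear System Design}. McGraw-Hill, 1968.
\bibitem{BF} A. R. Bergen and R. L. Franks, ``Justification of the
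describing function method,'' \emph{SIAM J. Control}, vol. 9, 1971.
\bibitem{MB} A. I. Mees and A. R. Bergen, ``Describing functions
revisited,'' \emph{IEEE Trans. Autom. Control}, vol. 20, 1975.
\bibitem{San} I. W. Sandberg, ``On the response of nonlinear control systems
to periodic input signals,'' \emph{Bell Syst. Tech. J.}, vol. 43, 1964.
\bibitem{FM} A. Fukuma and M. Matsubara, ``Jump resonance criteria of
nonlinear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 11,
1966.
\bibitem{Pat} R. Pates, ``The scaled relative graph of a linear operator,''
arXiv:2106.05650, 2021.
\bibitem{NP} T. Nauta and R. Pates, ``Computable characterisations of scaled
relative graphs of closed operators,'' arXiv:2511.08420, 2025.
\bibitem{KTD} J. P. J. Krebbekx, R. T\'oth and A. Das, ``Nonlinear bandwidth
and Bode diagrams based on scaled relative graphs,'' arXiv:2504.01585, 2025.
\bibitem{KTDC} J. P. J. Krebbekx, R. T\'oth, A. Das and T. Chaffey,
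``Amplitude-dependent Bode diagrams via scaled relative graphs,''
arXiv:2603.09382, 2026.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in
optimization and robustness of uncertain systems,'' \emph{J. Math. Syst.
Estim. Control}, vol. 3, 1993.
\bibitem{Sha} J. S. Shamma, ``Robust stability with time-varying structured
uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
\bibitem{PT} K. Poolla and A. Tikku, ``Robust performance against
time-varying structured perturbations,'' \emph{IEEE Trans. Autom. Control},
vol. 40, 1995.
\bibitem{KS} A. Kharitenko and C. W. Scherer, ``On the exactness of a
stability test for Lur'e systems with slope-restricted nonlinearities,''
arXiv:2210.14992, 2022.
\bibitem{BN} A. Ben-Tal and A. Nemirovski, ``On tractable approximations of
uncertain linear matrix inequalities affected by interval uncertainty,''
\emph{SIAM J. Optim.}, vol. 12, 2002.
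\bibitem{Rum} S. M. Rump, ``Conservatism of the circle criterion: solution
of a problem posed by A. Megretski,'' \emph{IEEE Trans. Autom. Control},
vol. 46, 2001.
\bibitem{Ric} H. Richter, ``Parameterfreie Absch\"atzung und Realisierung
von Erwartungswerten,'' \emph{Bl\"atter der DGVFM}, vol. 3, 1957.
\bibitem{Saw} J. Sawa, ``The best constant in the Khintchine inequality for
complex Steinhaus variables, the case $p=1$,'' \emph{Studia Math.}, vol. 81,
1985.
\bibitem{Kon} H. K\"onig, ``On the best constants in the Khintchine
inequality for Steinhaus variables,'' \emph{Israel J. Math.}, vol. 203,
2014.
\bibitem{Ble} R. Blei, \emph{Analysis in Integer and Fractional Dimensions}.
Cambridge University Press, 2001.
\end{thebibliography}

\end{document}
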